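# The Complexity of Rational Synthesis under Iterated Admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated admissibility, the repeated elimination of weakly dominated strategies, is a classical model of rational behavior. Brenguier, Raskin and Sassolas showed that its outcomes can be model-checked in polynomial space in Muller games on finite graphs. We study the corresponding synthesis problem: a system commits to a strategy, the other agents respond with iteratively admissible strategies, and every resulting outcome must satisfy the objective of the system. We prove that this problem is undecidable for turn-based games of perfect information with eight agents and safety objectives, whether or not the system is restricted to finite memory. If the system must bring every run to a sink, the problem is decidable for all ω-regular objectives, and it is Ackermann-complete when the number of agents is part of the input. The cooperative variant, which asks for only one good outcome, is undecidable even under that restriction.

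## 1 Introduction

Reactive synthesis constructs a system as a strategy in a game played on a graph. When the environment consists of agents with goals of their own, treating it as hostile is too pessimistic. In *rational synthesis* [11, 13], the system commits to a strategy, the agents respond to it, and the specification has to hold only for their rational responses. Each notion of rationality gives its own synthesis problem.

One of the oldest notions is *iterated admissibility*. A strategy is dominated if another one is never worse and sometimes better. All dominated strategies are removed, and the removal is repeated in the game that remains. In Figure 1, the row agent can secure payoff 1 by playing $A$, or play $B$ and let the column agent decide. Both $B$ and $D$ are removed in the first round. Strategy $B$ does not come back, although it is harmless once $D$ has gone. So, of two options that both turn out to be good, an agent keeps the one that is recognized as good *earlier*.

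| | $C$ | $D$ |
|---|---|---|
| $A$ | (1,1) | (1,1) |
| $B$ | (1,1) | (0,0) |

*Figure 1: The timing of eliminations matters.*

Berwanger [3] carried iterated admissibility over to infinite games on graphs. Brenguier, Raskin and Sassolas [6] made it algorithmic. They showed that model-checking under admissibility is PSPACE-complete, and that the surviving strategies of a safety game with a fixed number of players can be computed in polynomial time. They concluded that the concept is computationally comparable to Nash equilibrium.

Their results concern the analysis of a given game. We ask whether the comparison extends to synthesis. Against Nash equilibria, rational synthesis for safety objectives is PSPACE-complete, and it is polynomial for a fixed number of agents [8]. It is also decidable against subgame-perfect equilibria [7, 13]. For iterated admissibility we prove the following.

- Synthesis is **undecidable** for eight agents and safety objectives, for both arbitrary and finite-memory strategies of the system (Theorem 4.1).
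- For *terminating* strategies, which bring every run to a sink, synthesis is **decidable** for all ω-regular objectives. It is **Ackermann-complete**, and hardness holds for safety objectives with an unbounded number of agents (Theorem 5.1). A solution may need Ackermannian memory and an Ackermannian number of elimination rounds (Corollary 5.7).
- The *cooperative* variant is undecidable even for terminating strategies, with nine agents that have safety objectives and a system that has a reachability objective (Theorem 4.2).

All three results come from the effect in Figure 1. The round at which an agent learns its fate in a subgame is a natural number. By shaping the game tree, the system can increment these numbers, take their maxima and compare them, so the reasoning of the agents carries out a computation. An infinite play lets the specification compare two numbers produced by the same subgame, which gives undecidability. For finite trees we prove a speed-up theorem: if some solution exists, then some solution needs only a computably bounded number of rounds.

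**Related work.** Assume-admissible synthesis [5] is decidable, and admissibility has also been studied for quantitative objectives [4]. Those works use one round of elimination, and the other players do not know the strategy of the system. Any fixed number of rounds can be expressed in strategy logic, as noted in [6], so our lower bounds depend on the number of rounds being unrestricted. Rational synthesis has known undecidable cases under imperfect information [10]. Our games have no hidden information, chance or numerical payoffs. In economics, the design of games to be solved by iterated dominance is a classical topic [1, 16].

Several of our techniques have precedents. The description of admissibility by values and deleted edges is due to [3, 6]. Our simulation of counter machines follows the undecidability proofs for comparing max-plus automata [2, 12]. Comparing the stages of a fixed-point iteration also causes undecidability in inflationary modal logic [9]. Computing Ackermann functions with one-sided error goes back to [14], and our induction on the number of undetermined values resembles that of Rackoff [17].

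**Organization of the paper.** Section 2 gives the definitions. Section 3 shows how to compute with rounds of elimination. Section 4 proves the undecidability results, and Section 5 treats terminating strategies.

## 2 Definitions

### 2.1 Multiplayer games

**Definition 2.1 (Games).** A *game* $\mathcal G$ has players $0,\dots,k$, a finite set $V$ of states partitioned among the players, an initial state, a set of edges in which every state has a successor, and a winning condition $\mathrm{Win}_i\subseteq V^\omega$ for each player. Player $0$ is the *system*, and the others are the *agents*.

*Histories* and *runs* are the finite and infinite paths from the initial state. A *strategy* of a player selects a successor for each history that ends in one of its states. It has *finite memory* if a finite automaton reading the history computes it. A *sink* is a state whose only successor is itself. A strategy of the system is *terminating* if every run consistent with it reaches a sink, whatever the agents do. By König's lemma, finite memory suffices to implement a terminating strategy.

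### 2.2 Winning conditions

A *safety* condition requires avoiding a given set of states, and a *reachability* condition requires visiting one. General ω-regular conditions are given by deterministic Muller automata or by LTL formulas.

### 2.3 Admissibility

A *tree game* is a finitely branching rooted tree in which every node with several children is owned by an agent. Its *plays* are its maximal branches, and each agent wins a given set of plays. A node is *doomed* for agent $i$ if $i$ loses every play through it. A *safety tree* is a tree game in which every play lost by an agent contains a node doomed for that agent. In particular, every finite tree game is a safety tree.

A strategy $\sigma$ of the system induces a tree game $\mathcal G[\sigma]$ among the agents. Its nodes are the histories consistent with $\sigma$, stopped at the first sink. We identify its plays with the runs consistent with $\sigma$. It is a safety tree if the agents have safety conditions or if $\sigma$ is terminating.

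**Definition 2.2 (Dominance).** Let $S=\prod_i S_i$ be a set of strategy profiles of the agents in a tree game. A strategy $\alpha'\in S_i$ *dominates* $\alpha\in S_i$ in $S$ if it wins against every profile in $\prod_{j\ne i}S_j$ against which $\alpha$ wins, and against at least one more. A strategy of $S_i$ that is not dominated is *admissible* in $S$.

Outcomes are taken from the root, as in [3]. Let $\mathcal S^0_i$ contain all strategies of $i$, and let $\mathcal S^{n+1}_i$ contain those strategies of $\mathcal S^n_i$ that are admissible in $\mathcal S^n$. As in [6], the *iteratively admissible* profiles are those of $\mathcal S^*=\bigcap_n\mathcal S^n$.

### 2.4 Decision problems

**Synthesis under admissibility.** Given $\mathcal G$, is there a strategy $\sigma$ of the system such that *every* iteratively admissible profile of $\mathcal G[\sigma]$ has its outcome in $\mathrm{Win}_0$?

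**Cooperative synthesis under admissibility.** This is the same question with *some* in place of *every*.

A strategy $\sigma$ with the required property is a *solution*.

### 2.5 Values

Fix a safety tree. We define by induction on $n$ the edges that are *live at round $n$*. At round $0$ all edges are live.

**Definition 2.3 (Value).** Consider the game played from a node $h$ along the edges live at round $n$. The value $\mathrm{Val}^n_i(h)$ is $1$ if $i$ can force a win in this game, $-1$ if $i$ loses all its plays, and $0$ otherwise. A live edge from $h$ to $h'$ is *cut at round $n$* if $\mathrm{Val}^n_i(h')<\mathrm{Val}^n_i(h)$ for the owner $i$ of $h$. The other live edges remain live at round $n+1$. An edge *survives* if it is never cut.

We call a child live, cut or surviving according to the edge that leads to it. The values of a tree are those of its root. We use two facts throughout.

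**(V1)** The owner's value at a node is the maximum of its values at the live children. For any other agent, the value is the common value of the live children if they all agree, and $0$ otherwise.

**(V2)** If $\mathrm{Val}^n_i(h)=s\neq0$, then every child $h'$ live at round $n+1$ has $\mathrm{Val}^n_i(h')=s$. Moreover, $\mathrm{Val}^{n'}_i(h)=s$ for all $n'\ge n$.

Fact (V1) is immediate. With finite branching, it shows that every inner node has a surviving child. It also gives the first part of (V2). The second part is clear for $s=-1$. For $s=1$, a play from $h$ that is live at round $n+1$ meets only nodes with $\mathrm{Val}^n_i=1$. None of these nodes is doomed, so $i$ wins the play.

The next lemma is proved in [6, Section 3] for finite graphs. We include a proof because $\mathcal G[\sigma]$ need not be the unfolding of a finite graph.

**Lemma 2.4.** In a safety tree, the outcomes of $\mathcal S^n$ are the plays all of whose edges are live at round $n$. The outcomes of $\mathcal S^*$ are the plays all of whose edges survive.

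*Proof.* Let $T^n$ be the tree game formed by the nodes reachable along edges live at round $n$. We first show that a strategy $\alpha$ of agent $i$ in $T^n$ is admissible in $T^n$ if and only if, at the nodes consistent with it, it takes no edge cut at round $n$.

Suppose that $\alpha$ takes such an edge at $h$. If $h$ has value $1$, then $\alpha$ is dominated by switching at $h$ to a winning strategy. If $h$ has value $0$, then $\alpha$ always loses from $h$, and it is dominated by switching at $h$ to follow a winning play.

Suppose that $\alpha$ takes no such edge. By (V1), from a consistent node of value $1$, all consistent plays keep value $1$. From a consistent node of value $0$, some consistent play keeps a nonnegative value. These plays meet no doomed node, so $i$ wins them. Now let $\alpha'$ win and $\alpha$ lose against the same profile. The two outcomes separate at a node $h$ of $i$, whose value can be neither $-1$ nor $1$. Hence some play through $h$ consistent with $\alpha$ is won, and some play through $h$ consistent with $\alpha'$ is lost. These two plays separate at $h$, so a single profile of the other agents is consistent with both. Thus $\alpha'$ does not dominate $\alpha$.

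We now prove two statements by induction on $n$:

- (a) every strategy of $i$ that takes only edges live at round $n$ belongs to $\mathcal S^n_i$;
- (b) every strategy in $\mathcal S^n_i$ takes an edge live at round $n$ at each node of $i$ in $T^n$ that is consistent with it.

Both are trivial for $n=0$. Assume them for $n$. By (b), each strategy in $\mathcal S^n_i$ agrees with a strategy of $T^n$ on its consistent nodes in $T^n$, and this correspondence preserves outcomes. By (a), every strategy of $T^n$ arises in this way. So admissibility in $\mathcal S^n$ coincides with admissibility in $T^n$, and the characterization above gives (a) and (b) for $n+1$.

Both assertions of the lemma follow from (a) and (b). ∎

In a finite tree the elimination stabilizes. There, agent $i$ wins all outcomes of $\mathcal S^*$ if and only if its value at the root is eventually $1$.

## 3 Computing with rounds of elimination

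### 3.1 Timers

We give each agent $i$ a sign $\varepsilon_i\in\{1,-1\}$ and call it *positive* or *negative* accordingly.

**Definition 3.1 (Timer).** A safety tree $X$ is a *timer* if $\mathrm{Val}^n_i(X)\in\{0,\varepsilon_i\}$ for all $i$ and $n$. The *time* $t_i(X)\in\mathbb N\cup\{\infty\}$ is the first round at which this value is nonzero.

Let $\top$ be the leaf at which the positive agents win and the negative agents lose. All its times are $0$.

For a proper subset $J$ of the agents, let $O_J$ be the tree in which an agent outside $J$ chooses between two leaves: $\top$, and $\top$ with the results of the agents in $J$ reversed. The owner is indifferent, so nothing is cut. The times of $O_J$ are therefore $\infty$ on $J$ and $0$ elsewhere.

We write $i(X,Y)$ for the tree whose root is owned by $i$ and has subtrees $X$ and $Y$.

**Lemma 3.2 (Races).** If $X$ and $Y$ are timers, then so is $Z=i(X,Y)$.

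1. If $t_i(X)=t_i(Y)$, then both children survive, and $t_j(Z)=\max(t_j(X),t_j(Y))$ for all $j$.
2. Otherwise let $\tau=\min(t_i(X),t_i(Y))$. The *winner* $W$ is the child with the smaller $t_i$ if $i$ is positive, and the child with the larger $t_i$ if $i$ is negative. The other child $L$ is cut at round $\tau$. We have $t_i(Z)=t_i(W)$ and, for $j\ne i$,
$$t_j(Z)=\max\bigl(t_j(W),\ \min(t_j(L),\tau+1)\bigr).$$

*Proof.* In the first case the two children have the same value for $i$ at every round. In the second case both have value $0$ before round $\tau$, and $W$ has the strictly larger value at round $\tau$. So both are live up to round $\tau$, and only $W$ is live afterwards. By (V1), the value of $i$ at $Z$ is its value at a surviving child. The value of $j\neq i$ is $\varepsilon_j$ when all live children have that value, and $0$ otherwise. ∎

Lemma 3.2 provides two operators on timers. Each changes a single time.

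- For a positive agent $i$ and $j\ne i$, let $[i\to j](X)=i(X,O_{\{i,j\}})$. This operator sets $t_j:=\max(t_j,t_i+1)$, and the child $X$ survives.
- Let $\mathrm{block}_j(X)=e(X,O_{\{j\}})$, where $e$ is an extra agent that wins every play. This operator sets $t_j:=\infty$. We use it only in Section 5.

A *register* is a positive agent $x$ together with a positive partner $x'$. The operator $[x\Rightarrow j]$ applies $[x\to x']$ and then $[x'\to j]$. Partners will occur as the source or target of an operator only in this way.

The inequality $t_{x'}\le t_x+1$ holds at $\top$. It is preserved by the operators, and by races owned by neither $x$ nor $x'$ between timers that satisfy it. It will therefore hold whenever we apply $[x\Rightarrow j]$ to a finite timer. Apart from its effect on $x'$, this operator then sets
$$t_j:=\max(t_j,t_x+2).$$
The *content* of a register is $|x|=t_x/2$. The operator $\mathrm{inc}_x=[x\Rightarrow x]$ adds one to it.

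### 3.2 Grammars

A *grammar* has finitely many nonterminals, each with a nonempty finite set of rules. The right-hand side of a rule is a term built from leaves, nonterminals and the constructors $i(\cdot,\cdot)$.

A grammar defines a game. Each nonterminal is a state of the system, where it chooses a rule. Each occurrence of $i(\cdot,\cdot)$ is a state of agent $i$, each occurrence of a leaf is a sink, and each occurrence of a nonterminal leads to the state of that nonterminal. The start symbol is the initial state. The safety condition of agent $i$ is to avoid the sinks at which it loses. Thus all agents win every run that reaches no sink.

Nodes with a single child do not affect values. Up to such nodes, the trees $\mathcal G[\sigma]$ are exactly the finite and infinite trees derived from the start symbol. Terminating strategies give exactly the finite ones.

### 3.3 Counter machines

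A *two-counter machine* $\mathcal M$ has finitely many control states, including $q_0$ and $q_f$. Each transition increments, decrements or tests for zero one of two counters $C_1,C_2$. A control path from $q_0$ to $q_f$ is *valid* if, starting from zero, the counters stay nonnegative and all tests succeed. The machine *halts* if there is a valid path, and halting is undecidable [15]. We may assume that every control path from $q_0$ to $q_f$ ends by testing $C_1$ and then $C_2$.

**Lemma 3.3.** From $\mathcal M$ one can construct a grammar with start symbol $R$ over four registers $a,b,z,u$, that is, over eight positive agents. Every tree $X$ derived from $R$ is a timer, and the following hold.

1. If $X$ is infinite, then $t_z(X)=\infty$.
2. If $X$ is finite, then $t_u(X)$ and $t_z(X)$ are finite and even, and $t_u(X)\le t_z(X)$. Equality implies that $\mathcal M$ halts.
3. If $\mathcal M$ halts in $s$ steps, then for every $n\geq3s$ some finite $X$ has $t_u(X)=t_z(X)=2n$.

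*Proof.* Let $\mathrm{tick}$ increment all four registers. For distinct $x,y\in\{a,b,z\}$, let $\mathrm{check}(x\ge y)$ apply $\mathrm{inc}_x$, then $[y\Rightarrow x]$, and then increment the three registers other than $x$. Its effect is to set $|x|:=\max(|x|,|y|)$ and then tick.

We translate the instructions on $C_1$ as follows. For $C_2$ we exchange $a$ and $b$.

| Instruction | Operators, in order of application |
|---|---|
| increment $C_1$ | $\mathrm{tick}$; $\mathrm{inc}_a$ three times; $\mathrm{inc}_u$ |
| decrement $C_1$ | $\mathrm{inc}_b$ and $\mathrm{inc}_z$ three times each; $\mathrm{inc}_u$ twice; $\mathrm{check}(a\ge z)$ |
| test $C_1=0$ | $\mathrm{check}(z\ge a)$ |

The grammar has a nonterminal $R_q$ for each control state, with $R=R_{q_f}$. Its rules are $R_{q_0}\to\top$, the rules $R_q\to\mathrm{tick}(R_q)$, and a rule $R_{q'}\to\mathrm{op}(R_q)$ for each transition from $q$ to $q'$ with translation $\mathrm{op}$.

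*Finite trees.* A finite tree results from applying to $\top$ the translation of a control path from $q_0$ to $q_f$, with extra ticks inserted. All contents are then integers. Consider
$$\Delta=|a|+|b|+|z|-3|u|,$$
which starts at $0$. Ticks leave $\Delta$ unchanged. So does the translation of each instruction, except that $\mathrm{check}(x\ge y)$ increases $\Delta$ by $\max(0,|y|-|x|)$.

As long as no check has increased $\Delta$, we have $|a|-|z|=3C_1$ and $|b|-|z|=3C_2$ after each instruction. The first increase therefore occurs exactly at the first decrement of a zero counter or the first test of a positive counter. So the path is valid if and only if $\Delta=0$ at the end.

The two final tests ensure $|z|\ge|a|$ and $|z|\ge|b|$, and hence $3|z|\ge3|u|+\Delta$. For an invalid path this gives $|z|>|u|$. For a valid path all four contents are equal. This proves (2). Each instruction adds at most $3$ to $|u|$, and ticks can be added freely, which proves (3).

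*Infinite trees.* An infinite tree consists of an infinite branch of operators $[i\to j]$, and all agents win this branch. As long as the branch is live, the values on it are nonnegative, whereas each side exit has value $0$ for the agent who can take it. By induction on the round, no edge of the branch is ever cut. So all subtrees rooted on the branch are timers, and the formula for $[i\to j]$ applies at each of its nodes.

Times never decrease towards the root, and each occurrence of $\mathrm{inc}_z$ raises $t_z$ by at least $2$. Every recursive rule contains such an occurrence, so $t_z(X)=\infty$. ∎

## 4 Safety objectives

### 4.1 Synthesis under admissibility

**Theorem 4.1.** Synthesis under admissibility is undecidable for games with eight agents in which all players have safety conditions. The same holds if the system is restricted to finite-memory strategies.

By Lemma 3.3, it remains to compare two times of the same tree. We use a cycle that offers the tree again and again.

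*Proof.* Given $\mathcal M$, we extend the grammar of Lemma 3.3 with a new start symbol and the rule
$$\Lambda\to z\bigl(u(\Lambda,\ \mathrm{inc}_u(R)),\ O_{\{z,u\}}\bigr).$$
The safety condition of the system is that the run stays on the cycle through $\Lambda$. We show that there is a finite-memory solution if $\mathcal M$ halts, and no solution at all otherwise.

Every tree $\mathcal G[\sigma]$ has the shape shown in Figure 2.

```
h_1 ---> h'_1 ---> h_2 ---> h'_2 ---> ...
 |        |         |        |
 v        v         v        v
 O       X_1        O       X_2
```

*Figure 2: Agent $z$ owns the nodes $h_j$, and agent $u$ owns the nodes $h'_j$. Here $O=O_{\{z,u\}}$. All players win the horizontal branch.*

The system chooses each $X_j$ among the trees derived from $\mathrm{inc}_u(R)$. By Lemma 3.3, these trees are timers, and
$$t_z(X_j)<t_u(X_j)\quad\text{implies that }\mathcal M\text{ halts.}\tag{1}$$

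*Suppose that $\mathcal M$ halts.* There is a finite tree $X$ derived from $\mathrm{inc}_u(R)$ with $t_z(X)=T$ and $t_u(X)=T+2$ for some $T$. The system can choose $X_j=X$ for all $j$ with finite memory. We follow the elimination at the nodes of the branch.

- At a round $n<T$, assume that all their outgoing edges are still live. Agent $z$ has value $0$ at $X_j$, hence at $h'_j$, and also at $O$. Agent $u$ has value $0$ at $O$, hence at $h_{j+1}$, and also at $X_j$. So none of these edges is cut.
- At round $T$ the values of $u$ are the same. Agent $z$ now forces a win by staying on the branch and playing a winning strategy in $X_j$ if $u$ exits. So exactly the exits to $O$ are cut.
- At round $T+1$, agent $u$ forces a win by staying on the branch, while its value at $X_j$ is still $0$. So the exits to the trees $X_j$ are cut.

Only the branch survives, and $\sigma$ is a solution by Lemma 2.4.

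*Suppose that $\sigma$ is a solution.* Every inner node has a surviving child. Lemma 2.4 therefore shows that the branch survives and that all its exits are cut. Let $n$ be the first round at which an exit to some $X_j$ is cut, and fix such a $j$.

The value of $u$ at $X_j$ is nonnegative, so $\mathrm{Val}^n_u(h_{j+1})=1$. By (V1), the exit from $h_{j+1}$ to $O$ is not live at round $n$. It was therefore cut at a round $m<n$, which requires $\mathrm{Val}^m_z(h'_{j+1})=1$.

By the choice of $n$, the child $X_{j+1}$ is live at round $m$. Hence $t_z(X_{j+1})\le m$. This child is cut at some round $n'\geq n$, and its value for $u$ at that round must be $0$. Thus
$$t_z(X_{j+1})\le m<n'<t_u(X_{j+1}),$$
and $\mathcal M$ halts by (1). ∎

### 4.2 Cooperative synthesis

In the cooperative problem the system can be required to produce a tie in a race, and no cycle is needed for this.

**Theorem 4.2.** Cooperative synthesis under admissibility is undecidable for nine agents with safety conditions and a system with a reachability condition. This holds for arbitrary, for finite-memory and for terminating strategies of the system.

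*Proof.* We extend the grammar of Lemma 3.3 with a ninth agent $f$, a start symbol $\Lambda$ and the rules
$$\Lambda\to f\Bigl(z\bigl([u\to z](R),\ [u\to z](R')\bigr),\ O_{\{f\}}\Bigr),\qquad R'\to\top\mid\mathrm{inc}_u(R').$$
A derived tree has the form $f(z(X,Y),O_{\{f\}})$. We let $f$ win at every leaf of $X$ and lose at every leaf of $Y$. Agent $f$ owns no node below the root, so the cuts in $z(X,Y)$ are determined by the other eight agents. The system wins if the run reaches the sink of the rule $R'\to\top$.

A solution must make $Y$ finite. Then $t_z(Y)$ is an odd number, which the system can choose freely. The path from the root of $Y$ to the target survives. We compare $t_z(X)$ with $t_z(Y)$.

- If $t_z(X)<t_z(Y)$, then $Y$ is cut.
- If $t_z(X)>t_z(Y)$, then $X$ is cut. The value of $f$ at $z(X,Y)$ becomes $-1$, so $z(X,Y)$ is cut in turn.
- If the times are equal, then $X$ and $Y$ both survive. Agent $f$ has value $0$ at both children of the root forever, so both survive.

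So the system succeeds exactly when $Y$ is finite and the two times are equal. This can be arranged if and only if $t_z(X)$ can be made finite and odd.

We have $t_z(X)=\max(t_z(X_0),t_u(X_0)+1)$ for a tree $X_0$ derived from $R$. By Lemma 3.3, this number is finite and odd exactly when $X_0$ is finite and $t_z(X_0)=t_u(X_0)$. Hence there is a terminating solution if $\mathcal M$ halts, and no solution otherwise. ∎

**Remark 4.3.** On an infinite tree the elimination can be continued through the ordinals, as in [3]. Both theorems hold for that definition too. One intersects the sets of live edges at limit stages and reads times as ordinals. In Lemma 3.3(1) one uses that there is no infinite decreasing sequence of ordinals. The other arguments are unchanged.

## 5 Terminating strategies

Let $F_0(x)=x+1$ and $F_{j+1}(x)=F_j^{x+1}(x)$, where the exponent denotes iteration, and let $F_\omega(x)=F_{x+1}(x)$. The class Ackermann consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness is with respect to primitive recursive reductions [18].

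**Theorem 5.1.** Synthesis under admissibility, restricted to terminating strategies, is Ackermann-complete. The upper bound holds for all ω-regular conditions, and it is primitive recursive for each fixed number of agents. The lower bound holds for safety conditions.

### 5.1 Bounding the number of rounds

We first present the game as a grammar. We take its product with deterministic automata for all winning conditions. When a sink is reached, the product state determines the winners, so we treat it as a leaf.

Next we replace each choice of an agent by a sequence of binary choices of that agent. The new strategies map onto the old ones and outcomes are preserved. By induction, each new set $\mathcal S^n$ is the preimage of the old one.

This gives a grammar with rules of the forms $q\to\text{leaf}$, $q\to q'$ and $q\to i(q',q'')$. Its set $Q$ of nonterminals has size elementary in the input. We count the system as an additional agent that owns no binary node. The question is then whether some finite tree derived from the start symbol eventually has value $1$ for player $0$.

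In Sections 5.1 and 5.2 all trees are finite, and they need not be timers. Each tree carries a *type*, a nonterminal from which it is derived. Its children carry the types used in that derivation, so replacing a child by a tree of the same type preserves the type of the parent.

We write $\mathrm{Val}^n(X)\in\{-1,0,1\}^{k+1}$ for the vector of values and $\mathrm{Val}^\infty(X)$ for its limit. Let $\dim_n(X)$ be the number of zeros in $\mathrm{Val}^n(X)$. By (V2), it is nonincreasing in $n$.

**Definition 5.2 (Substitute).** A tree $X'$ is an *$(m,n)$-substitute* for $X$ if

- it has the same type as $X$;
- $\mathrm{Val}^r(X')=\mathrm{Val}^r(X)$ for all $r\le m$;
- $\mathrm{Val}^n(X')$ agrees with $\mathrm{Val}^\infty(X)$ wherever the latter is nonzero.

The property is preserved when $m$ decreases or $n$ increases. A substitute may settle a value that remains $0$ forever in $X$. This is harmless here, but it would not be in the cooperative problem.

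The *$m$-pattern* of $X$ consists of its type, its values up to round $m$, and $\mathrm{Val}^\infty(X)$. Whether $X$ has an $(m,n)$-substitute depends only on this pattern. For each player the pattern records either that the limit is $0$, or a sign together with a first nonzero round in $\{0,\dots,m\}$ or "later". There are thus at most
$$\pi(m)=|Q|\,(2m+5)^{k+1}$$
$m$-patterns. Define
$$g_0(x)=x,\qquad \psi_d(x)=g_d(x)+1,\qquad \Phi_d(x)=\psi_d^{\pi(x)}(x),\qquad g_{d+1}(x)=\Phi_d^{\pi(x)}(x).$$
These functions are nondecreasing and at least the identity.

**Proposition 5.3.** For all $d$ and $m$, every tree $Z$ with $\dim_m(Z)\le d$ has an $(m,g_d(m))$-substitute.

The proof is by induction on $d$. The following lemma handles a single node.

**Lemma 5.4.** Assume Proposition 5.3 for $d$. Let $m\le M\le N$, and let $Z=i(X,Y)$ satisfy $\dim_m(Z)\le d+1$. Suppose that each child of $Z$ with $\dim_m\le d+1$ has both an $(m,M)$-substitute and an $(M,N)$-substitute. Then $Z$ has an $(M,\psi_d(N))$-substitute.

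*Proof.* If $\dim_N(Z)\le d$, the assumption gives an $(N,g_d(N))$-substitute, which suffices. So suppose that $\dim_N(Z)=d+1$. Then $\mathrm{Val}^r(Z)$ is a fixed vector $v$ with $d+1$ zeros for all $m\le r\le N$.

We obtain a tree $Z'$ by replacing the children of $Z$ with trees of the same types. Facts (V1) and (V2) give two tools.

- **(A)** If the new children have the same values as the old ones up to round $r$, then $Z'$ and $Z$ have the same values, and the same cuts at the root, up to round $r$.
- **(B)** Suppose that each child of $Z'$ live at round $n+1$ replaces a surviving child of $Z$ and is an $(M,n)$-substitute for it. Then $\mathrm{Val}^{n+1}(Z')$ agrees with the nonzero entries of $\mathrm{Val}^\infty(Z)$. Indeed, the surviving children of $Z$ share these entries.

By (V2), each child of $Z$ that is live at round $m+1$ has $\dim_m\le d+1$. It therefore has the two substitutes of the hypothesis.

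*Case 1: both children survive.* Replace both by $(M,N)$-substitutes, and apply (A) and (B).

In the remaining cases, one child $W$ survives and the other child $L$ is cut at some round $\tau$.

*Case 2: $\tau\le M$.* Replace $W$ by an $(M,N)$-substitute and keep $L$. By (A), the values up to round $M$ are unchanged and $L$ is still cut at round $\tau$. Apply (B).

From now on $\tau>M$, so both children have the two substitutes. Before round $\tau$ they have the same value for $i$. This value is $0$, since nonzero values persist. At round $\tau$, either $W$ has value $1$ for $i$, or $W$ has value $0$ and $L$ has value $-1$.

*Case 3: $\mathrm{Val}^\tau_i(W)=1$.* The value of $i$ at $Z$ changes at round $\tau$, so $\tau>N$. Replace $W$ by an $(M,N)$-substitute $W'$ and keep $L$. For $i$, the child $L$ has value $0$ up to round $N$. The child $W'$ has value $1$ at round $N$, and hence never has value $-1$. So $L$ is cut by round $N$. Apply (A) and (B).

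*Case 4: $\mathrm{Val}^\tau_i(W)=0$ and $\dim_M(W)\le d$.* Then $\dim_N(W)\le d$, so we can replace $W$ by an $(N,g_d(N))$-substitute $W'$. Let $L'=L$ if $\tau\le N$, and otherwise let $L'$ be an $(M,N)$-substitute for $L$. For $i$, the child $L'$ has value $-1$ at round $\min(\tau,N)$, and $W'$ has value $0$ up to that round. So $L'$ is cut by round $N$. Apply (A), and apply (B) with $n=g_d(N)$.

*Case 5: $\mathrm{Val}^\tau_i(W)=0$ and $\dim_M(W)=d+1$.* By (V2), the child $W$ shares the nonzero entries of $v$ from round $m$ on. Hence $\mathrm{Val}^r(W)=v$ for $m\le r\le M$.

Replace $W$ by an $(M,N)$-substitute $W'$, and replace $L$ by an $(m,M)$-substitute $L'$. For $i$, the child $L'$ has value $-1$ at round $M$, and $W'$ has value $0$ up to that round. So $L'$ is cut by round $M$, the child $W'$ survives, and (B) applies.

It remains to check the values of $Z'$ up to round $M$. They are correct up to round $m$ by (A). Let $m\le r\le M$. The nonzero entries of $v$ persist in $\mathrm{Val}^r(Z')$. By (V2), any further nonzero entry would also appear in $\mathrm{Val}^r(W')=v$, which is impossible. So $\mathrm{Val}^r(Z')=v=\mathrm{Val}^r(Z)$. ∎

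*Proof of Proposition 5.3.* For $d=0$, the tree is its own substitute. Assume the proposition for $d$. Fix $m$, and let $\mathcal C$ be the set of trees with $\dim_m\le d+1$.

Let $M_H$ be the least $M\ge m$ such that all trees of $\mathcal C$ of height at most $H$ have $(m,M)$-substitutes. It exists because there are finitely many patterns and each tree is its own substitute for large $M$. Leaves have nonzero values from round $0$ on, so $M_0=m$.

Fix $H$ and put $M=M_H$. For $h\le H+1$, let $N_h$ be the least $N\ge M$ such that all trees of $\mathcal C$ of height at most $h$ have $(M,N)$-substitutes. Then $N_0=M$, and Lemma 5.4 gives
$$N_{h+1}\le\psi_d(N_h)\qquad\text{for }h\le H.$$
The sequence $(N_h)$ increases only when a new $M$-pattern appears, hence at most $\pi(M)$ times. So $N_{H+1}\le\Phi_d(M)$. An $(M,N)$-substitute is also an $(m,N)$-substitute, and therefore
$$M_{H+1}\le\Phi_d(M_H).$$
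In the same way, the sequence $(M_H)$ increases at most $\pi(m)$ times. Hence $M_H\le g_{d+1}(m)$ for all $H$. ∎

### 5.2 The algorithm

*Proof of the upper bounds in Theorem 5.1.* Let $N=g_{k+1}(0)$. By Proposition 5.3, every tree has a $(0,N)$-substitute. So a terminating solution exists if and only if some tree $X$ derived from the start symbol has $\mathrm{Val}^N_0(X)=1$.

The values of $i(X,Y)$ up to round $N$ are determined by those of $X$ and $Y$. We can therefore compute, by saturation under the rules, all tuples $(q,\mathrm{Val}^0(X),\dots,\mathrm{Val}^N(X))$ with $X$ of type $q$. There are at most $\pi(N)$ such tuples, and the computation takes time polynomial in $\pi(N)$.

It remains to bound $N$. Let $s=\max(|Q|,k+1)$. For $x\ge s$ we have $\pi(x)\le x(2x+5)^x\le F_3(x)$. Suppose that $j\geq 3$ and that $x\le\varphi(x)\le F_j(x)$ for all $x\ge s$. Then, for $x\ge s$,
$$\varphi^{\pi(x)}(x)\le F_{j+1}(F_3(x))\le F_{j+2}(x).$$
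We also have $F_j(x)+1\le F_{j+1}(x)$ for $x\geq 1$. By induction, $g_d(x)\le F_{5d+3}(x)$ for $x\ge s$, and hence $N\le F_{5k+8}(s)$. This bound is Ackermannian, and it is primitive recursive for fixed $k$. ∎

### 5.3 Hardness

Without the cycle of Figure 2, we compare $t_z$ and $t_u$ through a large constant. One family of trees produces times that are *at most* this constant, and another produces times that are *at least* this constant.

Let $A_1(x)=2x$ and $A_{\ell+1}(x)=A_\ell^x(1)$. These functions are nondecreasing and satisfy
$$A_\ell(x)\ge x+1\ \text{ for }x\ge1,\qquad A_{\ell+1}(0)=1,\qquad A_{\ell+1}(x+1)=A_\ell(A_{\ell+1}(x)).$$

Fix $n\geq2$. We use registers $o,c_1,\dots,c_n$, positive agents $r_0,\dots,r_{n-1}$ and negative agents $s_0,\dots,s_{n-1}$. The rules of level $1$ are
$$U_1\to\top\mid\mathrm{inc}_{c_1}(\mathrm{inc}_o(\mathrm{inc}_o(U_1))),$$
and we put $D_1=U_1$. For $1\le\ell<n$, the rules of level $\ell+1$ are
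$$U_{\ell+1}\to\mathrm{inc}_o(\top)\ \Big|\ \mathrm{inc}_{c_{\ell+1}}\Bigl(r_\ell\bigl([o\to r_\ell](U_{\ell+1}),\ [c_\ell\to r_\ell](U_\ell)\bigr)\Bigr),$$
$$D_{\ell+1}\to\mathrm{inc}_o(\top)\ \Big|\ \mathrm{inc}_{c_{\ell+1}}\Bigl(s_\ell\bigl(\mathrm{block}_o([o\to s_\ell](D_{\ell+1})),\ [c_\ell\Rightarrow s_\ell](D_\ell)\bigr)\Bigr).$$

Consider a finite tree derived from $U_\ell$ or $D_\ell$. Its *length* is the number of uses of the recursive rule of level $\ell$. Its *input* is $|c_\ell|$ and its *output* is $|o|$. It is *exact* if its length and its input are the same number $m$ and its output is $A_\ell(m)$. In a tree of level $\ell$, the times of $c_{\ell+1}$, $r_\ell$ and $s_\ell$ are $0$. All finite trees of level $1$ are exact.

**Lemma 5.5.** A finite tree derived from $U_\ell$ has an integer input $m$ that is at most its length, and an integer output that is at most $A_\ell(m)$. There are exact trees of every length.

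*Proof.* We use induction on the level and then on the length. At level $\ell+1$ we also prove that $t_{r_\ell}\le t_o+1$. The tree $\mathrm{inc}_o(\top)$ is exact and satisfies this inequality.

Apply the recursive rule to a tree $X$ of level $\ell+1$ with input $m$ and output $\beta$, and to a tree $Y$ of level $\ell$ with input $\mu$ and output $\gamma$. By induction, $\beta\le A_{\ell+1}(m)$ and $\gamma\le A_\ell(\mu)$. The race compares the times $2\beta+1$ and $2\mu+1$. Lemma 3.2 gives the contents $m'$ of $c_{\ell+1}$ and $\beta'$ of $o$ just after the race:

| Case | $m'$ | $\beta'$ |
|---|---|---|
| $\mu=\beta$ | $m$ | $\max(\beta,\gamma)$ |
| $\mu>\beta$ | $m$ | $\max(\beta,\min(\gamma,\beta+1))$ |
| $\mu<\beta$ | $\min(m,\mu+1)$ | $\max(\gamma,\mu+1)$ |

In all cases $t_{r_\ell}=2\min(\beta,\mu)+1\le2\beta'+1$. The new input is $m'+1\le m+1$.

Put $B=A_{\ell+1}(m')\ge1$. We must show that $\beta'\le A_{\ell+1}(m'+1)=A_\ell(B)$.

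- In the first two cases $\beta\le B$, so $\beta'\le\max(A_\ell(\beta),\beta+1)\le A_\ell(B)$.
- In the third case $\mu+1\le B$. This follows from $\mu+1\le\beta$ if $m'=m$, and from $B\geq m'$ if $m'=\mu+1$. So again $\beta'\le A_\ell(B)$.

If $X$ is exact and $Y$ is exact of length $\beta$, the first case applies and the new tree is exact. ∎

**Lemma 5.6.** A finite tree of length $m$ derived from $D_\ell$ has input $m$ and output at least $A_\ell(m)$, possibly $\infty$. There are exact trees of every length.

*Proof.* We use the same induction. The exact trees that we construct at level $\ell+1$ will also satisfy $t_{s_\ell}\le t_o$, as $\mathrm{inc}_o(\top)$ does.

Apply the recursive rule to a tree $X$ of level $\ell+1$ and length $m$, and to a tree $Y$ of level $\ell$ and length $\mu$. Put $B=A_{\ell+1}(m)\geq m+1$. The race compares a time $\theta\ge2B+1$ on the side of $X$ with the time $2\mu+2$ on the side of $Y$. Its owner is negative, so the larger time wins.

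If the side of $X$ survives, the output is $\infty$ because of $\mathrm{block}_o$, and the time of $c_{\ell+1}$ remains $2m$. Otherwise $2\mu+2>\theta$, so $\mu\ge B$. The output is then at least $A_\ell(B)=A_{\ell+1}(m+1)$, and the time of $c_{\ell+1}$ is $\min(2m,\theta+1)=2m$. In both cases the final increment gives input $m+1$.

Now take $X$ exact with $t_{s_\ell}\le t_o$, and take $Y$ exact of length $B$. Then $\theta=2B+1$, and the side of $Y$ wins. We get
$$t_o=\max(2A_\ell(B),2B+2)=2A_\ell(B),\qquad t_{s_\ell}=2B+2\le t_o.$$
So the new tree is exact and satisfies the extra inequality. ∎

*Proof of the lower bound in Theorem 5.1.* By [18, Theorem 4.1], every problem in Ackermann is decided by a Turing machine in time $A_n(n)$, where $n$ is primitive recursive in the input. Two-counter machines simulate Turing machines with an elementary slowdown [15]. Increasing $n$ absorbs this slowdown, because $A_{n+1}(n+1)\ge2^{A_n(n)}$ for $n\ge2$.

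From an input we can therefore compute, primitive recursively, a number $n\ge2$ and a two-counter machine $\mathcal M$ with the following property. If the input is accepted, then $\mathcal M$ halts within $A/3$ steps, where $A=A_n(n)$. Otherwise $\mathcal M$ does not halt.

With $n+1$ copies of each of the nonterminals $U_n$ and $D_n$, we obtain nonterminals $U$ and $D$ that derive only the trees of length $n$. By Lemmas 5.5 and 5.6, the finite trees derived from $U$ have $t_o\le2A$, and those derived from $D$ have $t_o\ge2A$. Both bounds are attained.

We add the grammar of Lemma 3.3, whose finite trees have time $0$ for all agents other than its own eight. We also add a positive agent $f$, a start symbol $\Lambda$ and the rules
$$\Lambda\to r_0\bigl([z\to r_0](\Lambda'),\ \mathrm{block}_f([o\Rightarrow r_0](U))\bigr),$$
$$\Lambda'\to s_0\bigl([u\Rightarrow s_0](R),\ \mathrm{block}_f([o\to s_0](D))\bigr).$$
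The system has the same safety condition as $f$. A finite tree derived from $\Lambda$ is thus a solution if and only if $t_f<\infty$.

Let $X$, $Y_U$ and $Y_D$ be the subtrees derived from $R$, $U$ and $D$. By Lemma 3.2, the time $t_f$ is finite exactly when the blocked child is cut in both races.

- The inner race has a negative owner and compares $t_u(X)+2$ with $t_o(Y_D)+1$. Its blocked child is cut if and only if $t_o(Y_D)\le t_u(X)$. The time of $z$ after this race is then $t_z(X)$.
- The outer race has a positive owner and then compares $t_z(X)+1$ with $t_o(Y_U)+2$. Its blocked child is cut if and only if $t_z(X)\le t_o(Y_U)$.

A terminating solution therefore gives
$$t_z(X)\le t_o(Y_U)\le2A\le t_o(Y_D)\le t_u(X),$$
and $\mathcal M$ halts by Lemma 3.3(2). Conversely, suppose that $\mathcal M$ halts within $A/3$ steps. By Lemma 3.3(3) we can choose $X$ with $t_u(X)=t_z(X)=2A$. Together with exact trees $Y_U$ and $Y_D$, this gives a terminating solution. ∎

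**Corollary 5.7.** For every $n\ge3$ there is a safety game with $O(n)$ agents, states and edges that has a terminating solution, and in which every terminating solution $\sigma$ has the following properties.

1. Some outcome of $\mathcal S^{A_n(n)}$ in $\mathcal G[\sigma]$ still violates the objective of the system.
2. Implementing $\sigma$ requires $\Omega(A_n(n)/n)$ memory states.

*Proof.* Apply the construction to the machine that consists of the two final tests only. In every solution the inner race is decided after round $2A_n(n)$, so $t_f>2A_n(n)$. This gives (1).

If $\sigma$ has $m$ memory states, then $\mathcal G[\sigma]$ is the unfolding of a graph with $O(mn)$ edges. All copies of an edge are cut at the same round, and the elimination stops as soon as a round cuts nothing. So it stabilizes within $O(mn)$ rounds, which gives (2). ∎

## 6 Conclusion

Iterated admissibility is comparable to Nash equilibrium when a given game is to be verified [6]. Our results show that the two concepts differ sharply when a system commits to a strategy that has to be synthesized. The problem is undecidable for eight agents with safety objectives. Requiring termination restores decidability in the non-cooperative case, at Ackermannian cost.

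We leave open the least number of agents for which undecidability holds, and the exact complexity of the terminating problem for each fixed number of agents. Our constructions use the standard convention that all dominated strategies are removed at once. It would be interesting to know whether synthesis becomes easier when the system must be correct for every order of elimination.
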